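# A SPLITTING THEOREM FOR RANDOM ASSIGNMENT ON A LINE AND ON A CIRCLE

Claude

*Autonomous unpublished manuscript*

Let $n$ destinations and $n+e$ sources lie on a line segment or a circle, and give each destination its own source at least total cost. Karp and Li [1] solved this problem when the cost is distance. For $e=0$ their answer is an integral of a height function, while for $e>0$ they must also choose which sources to leave unused. We ask whether, for independent uniformly distributed points, the excess produces anything new *in distribution*. We show that it does not, for any cost that is a nondecreasing function of distance, with ties broken lexicographically. The multiset of lengths in the optimal assignment has the same law as the union of the optimal multisets of a random number of instances with $e=0$, independent given their sizes. For a circle, all these instances are circular. For a segment, one is linear and the others are circular. The law of their sizes is explicit and does not depend on the cost (Corollary 3).

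We deduce the exact mean of the quadratic cost for all $n$ and $e$, and the limit law of the cost $d^p$, $p\ge1$, when $e/\sqrt n$ has a positive finite limit. We also find the joint law of the unused sources on the segment, which is again the same for every cost. If $1\le e=o(\sqrt n)$, they gather at a single point with the Beta$(\frac14,\frac14)$ law.

The random problem with $e=0$ has been studied for convex costs [2, 3] and concave costs [4]. For $e>0$, the earlier results we know concern the mean distance: its order of magnitude [5, 6], and approximate formulas [7]. The closest distributional results are those of Varin [8] and Marckert and Varin [9]. They show, for sequential parking rules on a circle, that the law of the places left free does not depend on the rule. The Catalan factors in our Theorem 2 are the ones found in [8]. Those papers do not treat optimal assignments. Our proofs add one extra source to the instance, a device Wästlund [10] used for assignment with independent costs.

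## 1. The linear case

An *instance* with excess $e\ge0$ consists of a set $T$ of $n$ destinations and a disjoint set $S$ of $n+e$ sources on a segment of length $X$. Circles will arise from the linear problem, so our definitions and two lemmas also cover a circle of length $X$ with a marked zero point. An *assignment* joins each destination by an arc to a source, using no source twice. Its *profile* is the multiset of the lengths of its arcs. We write $+$ for union of multisets.

Fix a *criterion*: for each $k$, a Borel total order $\prec$ on multisets of $k$ positive numbers, such that

$$A\prec A'\ \Rightarrow\ A+D\prec A'+D,\qquad\qquad a<a'\ \Rightarrow\ \{a\}\prec\{a'\}.\tag{1}$$

The main example compares the costs $\sum_{a\in A}c(a)$, where $c$ is nondecreasing, and breaks ties by comparing the decreasing lists of lengths lexicographically. Constant $c$ gives a bottleneck assignment. Comparing the increasing lists lexicographically is also a criterion, and gives the greedy assignment.

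We discard the null set of instances in which two different source–destination arcs have equal length. An instance $I$ then has a unique optimal assignment, whose profile we call $\Lambda(I)$. For independent uniform points, denote this profile by $\Lambda^{\rm lin}_{n,e}(X)$ on the segment and $\Lambda^{\rm cir}_{n,e}(X)$ on the circle.

### Cutting at the unused sources

Let $F$ be a nonempty set of sources. A *relaxed* assignment may use the sources in $F$ any number of times, and each other source at most once. The following is a form of the usual alternating path argument.

**Lemma 1:** Suppose the optimal assignment $Q$ of $I$ uses no source in $F$. Then $Q$ is also the optimal relaxed assignment. If one source $z\notin F$ is deleted, the optimal relaxed assignment uses no source twice.

**Proof:** Let $Q'$ be the optimal relaxed assignment of $I$, or of $I-z$. Both $Q$ and $Q'$ use shortest arcs, so we regard them as functions from $T$ to $S$. For each $x$ with $Q'(x)\ne Q(x)$, draw an arrow from $Q'(x)$ to $Q(x)$.

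No source receives two arrows, no source outside $F$ sends two, and no source in $F$ receives any. Hence the arrows form cycles and maximal paths, disjoint except for starting points in $F$. Each path starts at a source unused by $Q$ and ends at a source unused by $Q'$. The source $z$ can occur only at the end of a path.

Suppose there is a cycle, or a path not ending at $z$. Interchange the values of $Q$ and $Q'$ on its destinations. This gives a new feasible solution to each of the two problems, and each is strictly worse than the old one. But the union of the two profiles is unchanged, contradicting (1).

So there are no arrows if nothing is deleted, and at most one path otherwise. In the latter case $Q'$ uses $F$ at most once. □

The set $F$ cuts the segment or circle into *pieces*. Call an end of a piece *open* if it belongs to $F$. An assignment for a piece $\beta$ joins each of its destinations, within $\beta$, to an interior source or an open end. Open ends may be used repeatedly. Let $\Lambda(\beta)$ be the optimal profile.

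Call $\beta$ *tight* if its optimal assignment uses every interior source and no open end. This is a property of the piece alone. A tight piece with two open ends is a *block*.

**Lemma 2:** Let $F$ cut $I$ into pieces $\beta_i$.

(a) $F$ is the set of unused sources if and only if every piece is tight. In that case $\Lambda(I)=\sum_i\Lambda(\beta_i)$.

(b) In that case, for every source $z$,
$$\Lambda(I-z)=\sum_i\Lambda(\beta_i-z),$$
where $\beta_i-z$ means $\beta_i$ unless $z$ is interior to $\beta_i$.

**Proof:** As in the proof of [1, Theorem 2], no arc of an optimal relaxed assignment passes over a point of $F$, since the arc could be stopped there. The optimal relaxed assignment is therefore the union of the optimal assignments of the pieces.

If $F$ is the unused set, Lemma 1 identifies this union with $Q$, so the pieces are tight. Conversely, if the pieces are tight, the union is an ordinary assignment. It is then optimal, and it omits exactly $F$. This proves (a).

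In (b), deleting $z\in F$ changes nothing. If $z\notin F$, Lemma 1 shows that the optimal relaxed assignment of $I-z$ is ordinary, and hence optimal. □

### Removing the excess

Describe an instance or piece by its *word*, the order of its sources and destinations, and by the list of gaps between consecutive points and ends. A circle is read clockwise from zero. *Volume* means counting measure on words times Lebesgue measure on gaps. In either geometry, the instances with parameters $n,e$ have volume $v_{n,e}(X)\,dX$, where

$$v_{n,e}(X)=\frac{X^{2n+e}}{n!\,(n+e)!}=\binom{2n+e}{n}\frac{X^{2n+e}}{(2n+e)!}.$$

For fixed $X$, normalized volume is the law of independent uniform points.

A *ring* with excess $e\ge1$ is a sequence of $e$ blocks, closed into a circle with one source at each junction. By Lemma 2(a), a ring is the same thing as a circular instance whose zero point is at an unused source.

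Label the sources of a random circular instance in random order. Whatever the unlabelled instance, source 1 is unused with probability $e/(n+e)$. Rotating source 1 to zero leaves the other points independent and uniform. It follows that rings with $n$ destinations and length $X$ have volume density

$$\frac{e}{n+e}\,v_{n,e-1}(X)=\frac eX\,v_{n,e}(X),\tag{2}$$

and that the profile of a uniformly chosen one has the law of $\Lambda^{\rm cir}_{n,e}(X)$.

**Theorem 1:** Let $e\ge1$. Up to null sets, there is a bijection $I\mapsto(I_0,R)$ from linear instances with excess $e$ to pairs consisting of a linear instance $I_0$ with excess $0$ and a ring $R$ with excess $e$. It preserves volume, total length and the total number of destinations, and

$$\Lambda(I)=\Lambda(I_0)+\Lambda(R).$$

**Proof:** Let $I^+$ be $I$ with an extra source $z$ at the left end of the segment. The $e+1$ unused sources of $I^+$ cut it into tight pieces

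$$\gamma,\ \beta_1,\ \dots,\ \beta_e,\ \gamma'.$$

Either $z$ is a source used in $\gamma$, or $z$ is unused and $\gamma$ has length zero. Put $R=(\beta_1,\dots,\beta_e)$.

Now join $\gamma$ directly to $\gamma'$, with one source at the junction. The result has excess 1 and has a source at its left end. It is therefore $I_0^+$ for a unique instance $I_0$ with excess 0. By Lemma 2(a), its unused source is the junction.

Conversely, given any $I_0$ and $R$, cut $I_0^+$ at its unused source and insert the blocks of $R$. By Lemma 2(a), the unused sources of the result are exactly the $e+1$ junctions. Thus the two constructions are inverse to each other.

Once the word of $I$ and the ranks of the unused sources of $I^+$ are given, the map merely permutes the gaps. Hence it preserves volume, also for each fixed total length. Finally, Lemma 2(b), applied to $I^+$ and to $I_0^+$, gives

$$\Lambda(I)=\Lambda(\gamma-z)+\sum_{i=1}^e\Lambda(\beta_i)+\Lambda(\gamma'),\qquad \Lambda(I_0)=\Lambda(\gamma-z)+\Lambda(\gamma').\qquad\square$$

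We shall use the series

$$B(w)=\sum_j\binom{2j}{j}w^j=(1-4w)^{-1/2},\qquad C(w)=\sum_jC_jw^j,\quad C_j=\frac1{j+1}\binom{2j}j.$$

Under the substitution $w=u/(1+u)^2$ we have $B=(1+u)/(1-u)$ and $C=1+u$. Changing variables in Cauchy's formula gives, for any power series $f$,

$$[w^n]\,B\,f(u)=[u^n]\,(1+u)^{2n}f(u).\tag{3}$$

In particular $[w^n]BC^e=\binom{2n+e}n$. Also $[w^n]C^e=\frac e{2n+e}\binom{2n+e}n$ for $e\ge1$.

Given $n$, $e\ge1$ and $X$, define a random pair $(J,\tau)$ by

$$\mathbb P(J=j)=\frac{\binom{2j}j\,[w^{n-j}]C^e}{\binom{2n+e}n},\qquad \frac\tau X\sim{\rm Beta}\big(2J+1,\ 2(n-J)+e\big)\ \text{ given }J.\tag{4}$$

**Corollary 1:** For every criterion and every $e\ge1$,

$$\Lambda^{\rm lin}_{n,e}(X)\ \overset{d}{=}\ \Lambda^{\rm lin}_{J,0}(\tau)+\Lambda^{\rm cir}_{n-J,e}(X-\tau),$$

where the two terms are independent given $(J,\tau)$.

**Proof:** By Theorem 1 and (2), the number of destinations and the length of $I_0$ have joint density

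$$v_{j,0}(t)\cdot\frac{e\,v_{n-j,e}(X-t)}{X-t}\Big/v_{n,e}(X).$$

This is (4). Given these two quantities, $I_0$ and $R$ are independent and uniform. □

### The unused sources

Define numbers $a_j$ by

$$\sum_ja_jw^j=\sqrt{B(w)C(w)}=1+\tfrac32w+\tfrac{31}8w^2+\cdots.$$

**Theorem 2:** In a random linear instance with $e\ge1$, let $n_0,\dots,n_e$ be the numbers of destinations in the pieces cut out by the unused sources. For every criterion, a given sequence with sum $n$ has probability

$$\frac{a_{n_0}\,C_{n_1}\cdots C_{n_{e-1}}\,a_{n_e}}{\binom{2n+e}n}.$$

Given this sequence, the lengths of the pieces, divided by $X$, have the Dirichlet law with parameters $2n_0+1,\dots,2n_e+1$.

**Proof:** By (2) with $e=1$, blocks with $j$ destinations and length $t$ have volume density $C_jt^{2j}/(2j)!$.

Let $q_j(t)$ be the corresponding density for tight pieces with one open end. By reflection, it does not matter which end is open. Lemma 2(a) with $e=1$ gives the convolution identity

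$$\sum_{i+j=n}q_i*q_j=v_{n,1}.$$

The Laplace transforms therefore satisfy $\hat q_0(s)=1/s$ and

$$\sum_{i+j=n}\hat q_i(s)\hat q_j(s)=\binom{2n+1}ns^{-2n-2}.$$

Since $\binom{2n+1}n=[w^n]BC$, induction gives $\hat q_j(s)=a_js^{-2j-1}$. Thus $q_j(t)=a_jt^{2j}/(2j)!$ for almost every $t$.

For general $e$, Lemma 2(a) says that the joint density of counts and lengths is the product of the densities of the pieces, divided by $v_{n,e}(X)$. This is the stated law. □

**Corollary 2:** Let $X=1$, $n\to\infty$ and $1\le e=o(\sqrt n)$. For every criterion, the first and last unused sources converge jointly in law to $(Y,Y)$, where $Y\sim{\rm Beta}(\frac14,\frac14)$.

**Proof:** Put $M=n_0+n_e$. From Theorem 2, the identity $C'=BC^2$, and (3),

$$\mathbb E(n-M)=\frac{(e-1)\,[w^{n-1}]B^2C^{e+1}}{\binom{2n+e}n}=(e-1)\sum_{i<n}\frac{\binom{2n+e}i}{\binom{2n+e}n}\le(e-1)\sqrt n.$$

For the last step, note that each ratio decreases with $e$, and that $\binom{2n}n\ge4^n/(2\sqrt n)$. Hence $M/n\to1$ in probability.

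The function $\sqrt{BC}$ is analytic off $[\frac14,\infty)$ and is asymptotic to $\sqrt2\,(1-4w)^{-1/4}$ at $w=\frac14$. Singularity analysis [11] gives $a_j\sim\sqrt2\,4^jj^{-3/4}/\Gamma(\frac14)$. So, as $m\to\infty$ and $i/m\to x\in(0,1)$,

$$m\,\mathbb P(n_0=i\mid M=m)=\frac{m\,a_ia_{m-i}}{\binom{2m+1}m}\ \longrightarrow\ \frac{\sqrt\pi}{\Gamma(\frac14)^2}\,\big(x(1-x)\big)^{-3/4}.$$

This is the density of $Y$, so $n_0/M\to Y$ in law by Scheffé's lemma. By the Dirichlet law, the lengths of the two end pieces differ from $n_0/n$ and $n_e/n$ by amounts tending to zero in probability. □

Majumdar, Rosso and Zoia [12] found the same density for the location of the maximum of an integrated Brownian bridge.

## 2. The circular case

The construction of Theorem 1 also works on a circle. Here it can be repeated, because the ring it removes is again circular.

**Theorem 3:** Theorem 1 holds with "circular" in place of "linear". Consequently, for every criterion and every $e\ge1$,

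$$\Lambda^{\rm cir}_{n,e}(X)\ \overset d=\ \Lambda^{\rm cir}_{J,0}(\tau)+\Lambda^{\rm cir}_{n-J,e}(X-\tau),$$

where $(J,\tau)$ has the law (4) and the two terms are independent given $(J,\tau)$.

**Proof:** Form $I^+$ by placing an extra source $z$ at the zero point. Its unused sources cut it into $e+1$ blocks. Count each unused source with the block that follows it clockwise. Let $\beta_0$ be the block containing $z$, let $\beta_1,\dots,\beta_e$ be the others in clockwise order, and put $R=(\beta_1,\dots,\beta_e)$.

Close $\beta_0$ into a circle by itself, keeping the zero point at $z$. The result is $I_0^+$ for a unique circular instance $I_0$ with excess 0. By Lemma 2(a), its unused source is the junction.

Conversely, given $I_0$ and $R$, cut $I_0^+$ at its unused source to obtain a block $\beta_0$ with the marked source $z$. Follow it by the blocks of $R$ and close the circle. Lemma 2(a) shows that this inverts the construction.

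Again the gaps are only permuted, so volume is preserved. Lemma 2(b) gives

$$\Lambda(I)=\Lambda(\beta_0-z)+\sum_{i=1}^e\Lambda(\beta_i),\qquad\Lambda(I_0)=\Lambda(\beta_0-z).$$

The identity in law follows as in Corollary 1. □

Let $(J_1,\tau_1)$ have the law (4). Given the first $i$ pairs, draw $(J_{i+1},\tau_{i+1})$ from (4) with parameters

$$n-J_1-\dots-J_i,\qquad e,\qquad X-\tau_1-\dots-\tau_i.$$

**Corollary 3:** For every criterion and every $e\ge1$,

$$\Lambda^{\rm cir}_{n,e}(X)\overset d=\sum_{i\ge1}\Lambda^{\rm cir}_{J_i,0}(\tau_i),\qquad\quad \Lambda^{\rm lin}_{n,e}(X)\overset d=\Lambda^{\rm lin}_{J_1,0}(\tau_1)+\sum_{i\ge2}\Lambda^{\rm cir}_{J_i,0}(\tau_i).$$

The terms are independent given the pairs $(J_i,\tau_i)$, and almost surely only finitely many are nonempty.

**Proof:** Apply Corollary 1 or Theorem 3 once, and then apply Theorem 3 repeatedly to the remainder. While $k\ge1$ destinations remain, the next $J_i$ is zero with probability $e/(2k+e)<1$. So the destinations are exhausted after finitely many steps. □

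When the cost is distance, this says that the optimum in [1, Theorem 6], with its choice of unused sources, is distributed as a sum of the simple integrals $\min_h\int|H(x)-h|\,dx$ of [1, Theorem 5].

The result can also be written as an exponential formula, like Spitzer's for random walks [13]. Fix a Borel function $\varphi\ge0$, which need not be related to the criterion. In either geometry define

$$\Phi_{n,e}(X)=\mathbb E\exp\Big(-\sum_{a\in\Lambda_{n,e}(X)}\varphi(a)\Big),$$

$$Z_e=\sum_{n\ge0}w^n\int_0^\infty\exp(-sX)\,v_{n,e}(X)\,\Phi_{n,e}(X)\,dX\qquad(w\ge0,\ s>2\sqrt w).$$

**Theorem 4:** For every criterion and every $e\ge0$, we have $Z^{\rm lin}_e=Z^{\rm lin}_0K^e$ and $Z^{\rm cir}_e=Z^{\rm cir}_0K^e$, where

$$K=\frac1s\exp\left(\sum_{j\ge1}\frac{w^j}{(j!)^2}\int_0^\infty\exp(-st)\,t^{2j-1}\,\Phi^{\rm cir}_{j,0}(t)\,dt\right).$$

**Proof:** Define $K$ as the transform, with the same weights, of the volume of blocks. Rings with excess $e$ then have transform $K^e$, so Theorems 1 and 3 give the two product formulas. By (2), for $e\ge1$,

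$$K^e=\sum_nw^n\int_0^\infty\exp(-sX)\,\frac eX\,v_{n,e}(X)\,\Phi^{\rm cir}_{n,e}(X)\,dX.\tag{5}$$

Taking $e=1$, we find $-\partial K/\partial s=Z_1^{\rm cir}=Z_0^{\rm cir}K$. Therefore

$$-\frac\partial{\partial s}\log(sK)=Z^{\rm cir}_0-\frac1s.$$

Since $sK\to1$ as $s\to\infty$, integration from $s$ to $\infty$ gives the stated expression. □

## 3. Computation of the cost

From now on $X=1$ and $c(d)=d^p$ with $p\ge1$. Let $\mu^{\rm lin}_{n,e}$ and $\mu^{\rm cir}_{n,e}$ be the mean optimal costs. For a standard Brownian bridge $b$, put

$$W^{\rm lin}=2^{p/2}\int_0^1|b(t)|^p\,dt,\qquad W^{\rm cir}=2^{p/2}\min_{h\in\mathbb R}\int_0^1|b(t)-h|^p\,dt.$$

### The case $e=0$

Brownian limits in this case, and the mean on the segment, are known [2, 3, 14]. We derive the facts we need, including the exact mean on the circle.

**Lemma 3:** Let $e=0$ and $n=j\ge1$.

(a) In each geometry, $j^{p/2-1}$ times the optimal cost has bounded mean, and converges in law to the corresponding $W$ as $j\to\infty$.

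(b) If $p=2$, then $\mu^{\rm lin}_{j,0}=\dfrac j{3(j+1)}$ and $\mu^{\rm cir}_{j,0}=\dfrac j{6(j+1)}$.

**Proof:** List the destinations $x_i$ and sources $y_i$ in increasing order, and extend the lists by $x_{i+j}=x_i+1$ and $y_{i+j}=y_i+1$. Put

$$G_k=\sum_{i=1}^j|y_{i+k}-x_i|^p.$$

The optimal cost is $G_0$ on the segment and $\min_{k\in\mathbb Z}G_k$ on the circle (see [15]). Indeed, a circular assignment lifts to a periodic bijection of $\mathbb Z$. Removing an adjacent inversion in every period lowers the number of inversions per period and, by convexity, does not raise the cost. This process ends with a shift. The same uncrossing works on the segment.

(a) Uniform order statistics have $p$th central moments $O(j^{-p/2})$, uniformly in the index. This bounds the mean of $j^{p/2-1}G_0$.

The periodic processes $b_j(i/j)=\sqrt j\,(x_i-i/j)$ and $\tilde b_j(i/j)=\sqrt j\,(y_i-i/j)$ converge in law, in the uniform norm, to independent Brownian bridges. With $h=k/\sqrt j$,

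$$j^{p/2-1}G_k=\frac1j\sum_{i=1}^j\Big|h+\tilde b_j\Big(\frac{i+k}j\Big)-b_j\Big(\frac ij\Big)\Big|^p.$$

A minimizing $h$ satisfies $|h|\le2(\|b_j\|_\infty+\|\tilde b_j\|_\infty)$, so $k/j\to0$ in probability. The difference of the two limiting bridges has the law of $\sqrt2\,b$, which proves (a).

(b) On the segment the mean is

$$2\sum_i{\rm Var}\,x_i=2\sum_{i=1}^j\frac{i(j+1-i)}{(j+1)^2(j+2)}=\frac j{3(j+1)}.$$

On the circle, start the lists at a randomly chosen destination, placed at 0, and a randomly chosen source, placed at a uniform point $t$. The gap vectors $g_i=y_{i+1}-y_i$ and $g'_i=x_{i+1}-x_i$ are then uniform on the simplex, and $g,g',t$ are independent.

Let $\xi_i$ and $\eta_i$ be the periodic sequences $x_i-i/j$ and $y_i-i/j$, each centered to have sum zero over a period. Let $\nu_k$ be the average of $y_{i+k}-x_i$ over a period. Then

$$G_k=V_k+j\nu_k^2,\qquad V_k=\sum_{i=1}^j(\eta_{i+k}-\xi_i)^2,\qquad\nu_{k+1}=\nu_k+\frac1j.$$

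The sequence $V_k$ is periodic and does not depend on $t$. Put

$$\delta_k=V_{k+1}-V_k=-2\sum_{i=1}^j\xi_i\,g_{i+k}.$$

Summation by parts gives $G_{k+1}-2G_k+G_{k-1}=2\sum_ig'_ig_{i+k}>0$. Hence $k$ is optimal exactly when $\nu_k$ lies in the nonempty interval

$$-\tfrac12\big(\tfrac1j+\delta_k\big)\ \le\ \nu_k\ \le\ \tfrac12\big(\tfrac1j-\delta_{k-1}\big).$$

As $t$ runs through $[0,1)$ and $k$ through a residue class modulo $j$, the number $\nu_k$ runs once through the real line. So the average of $\min_kG_k$ over $t$ is found by integrating $V_k+j\nu^2$ over the displayed interval and summing over $k$ modulo $j$. The result is

$$\frac1j\sum_kV_k-\frac14\sum_k\delta_k^2+\frac1{12j}.\tag{6}$$

For both gap vectors, the covariance of coordinates $i$ and $l$ is $(\mathbf 1_{i=l}-1/j)/(j(j+1))$. Thus $\mathbb E\xi_i=0$ and

$$\mathbb E\sum_i\xi_i^2=\frac1{2j}\sum_{i,l}\mathbb E(\xi_i-\xi_l)^2=\frac12\sum_{r=0}^{j-1}\frac{r(j-r)}{j^2(j+1)}=\frac{j-1}{12j},$$

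and likewise for $\eta$. It follows that

$$\mathbb EV_k=\frac{j-1}{6j},\qquad\mathbb E\delta_k^2=\frac{j-1}{3j^2(j+1)}.$$

Substitution in (6) gives $j/(6(j+1))$. □

### The case $e>0$

**Theorem 5:** Let $p=2$, and let $m=n+e$ be the number of sources. For all $n\ge1$ and $e\ge1$,

$$\mu^{\rm cir}_{n,e}=\frac16\sum_{r=1}^n\frac{(2r+1)\;n!\,m!}{(n-r)!\,(m+r+1)!},$$

$$\mu^{\rm lin}_{n,e}=\mu^{\rm cir}_{n,e}+\frac13\sum_{r=1}^n\frac{r(r+1)(r+2)\;n!\,m!}{(n-r)!\,(m+r+2)!}.$$

**Proof:** Take $s=1$, $w<\frac14$ and $\varphi(a)=\theta a^p$. At $\theta=0$ we have $K=C$. Differentiate $K^e$ from the right at $\theta=0$, using (5) on one side and Theorem 4 on the other. This is legitimate because the cost is at most $nX^p$. We obtain, for any $p$,

$$\sum_n\frac{\Gamma(2n+e+p)}{n!\,(n+e)!}\,\mu^{\rm cir}_{n,e}\,w^n=C^e\sum_{j\ge1}\frac{\Gamma(2j+p)}{(j!)^2}\,\mu^{\rm cir}_{j,0}\,w^j.\tag{7}$$

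For $p=2$, Lemma 3(b) turns the last sum into

$$\frac16\sum_jj\binom{2j+1}jw^j=\frac w6\,(BC)'=\frac B6\cdot\frac{u(1+u)(3-u)}{(1-u)^2}.$$

Now $u(3-u)/(1-u)^2=\sum_{r\ge1}(2r+1)u^r$. By (3), the coefficient of $w^n$ in (7) is therefore

$$\frac16\sum_{r=1}^n(2r+1)\binom{2n+e+1}{n-r}.$$

This gives the first formula.

For the second, subtract the means in Corollary 1 and Theorem 3. The remainders cancel, and (4) gives

$$\mu^{\rm lin}_{n,e}-\mu^{\rm cir}_{n,e}=\mathbb E\,\frac{\tau^2J}{6(J+1)}=\frac{\mathbb E\,J(2J+1)}{3(2n+e+1)(2n+e+2)}.$$

Since $\sum_jj(2j+1)\binom{2j}jw^j=6wB^5$, equations (4) and (3) yield

$$\binom{2n+e}n\,\mathbb E\,J(2J+1)=[u^n]\,\frac{6u\,(1+u)^{2n+e+2}}{(1-u)^4}=\sum_{r=1}^nr(r+1)(r+2)\binom{2n+e+2}{n-r}.$$

The second formula follows. □

For example, if $m\to\infty$ and $n/m\to\rho<1$, dominated convergence shows that in both geometries

$$m\,\mu_{n,e}\ \longrightarrow\ \frac{\rho(3-\rho)}{6(1-\rho)^2}.$$

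When $e$ is of order $\sqrt n$, the cost remains random in the limit. Fix $\lambda>0$, let $N_1,N_2,\dots$ be independent standard normal variables, and put

$$r_i=\frac{\lambda^2}{\lambda^2+2(N_1^2+\dots+N_i^2)},\qquad r_0=1.$$

The differences $r_{i-1}-r_i$ form the stick-breaking sequence of the standard additive coalescent [16].

**Theorem 6:** Let $p\ge1$, $n\to\infty$ and $e/\sqrt n\to\lambda\in(0,\infty)$. Then $n^{p/2-1}$ times the optimal cost converges in law to

$$\sum_{i\ge1}(r_{i-1}-r_i)^{1+p/2}\,W_i.$$

The $W_i$ are independent of each other and of $(r_i)$. They are copies of $W^{\rm cir}$, except that in the linear case $W_1$ is a copy of $W^{\rm lin}$.

**Proof:** Apply Stirling's formula to (4). If $j/n\to x\in(0,1)$, then

$$n\,\mathbb P(J=j)\ \longrightarrow\ \frac\lambda{2\sqrt\pi}\,x^{-1/2}(1-x)^{-3/2}\exp\Big(-\frac{\lambda^2x}{4(1-x)}\Big).$$

This is the density of $1-r_1$. So $J_1/n\to1-r_1$ in law by Scheffé's lemma. The Beta law in (4) gives $\tau_1-J_1/n\to0$ in probability.

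If a fraction $r$ of the destinations remains, the next step has parameter $\lambda/\sqrt r$. In the limit it leaves the fraction $\lambda^2/(\lambda^2/r+2N^2)$, with a new standard normal $N$. By induction, for each fixed $k$,

$$(J_i/n,\ \tau_i)_{i\le k}\ \longrightarrow\ (r_{i-1}-r_i,\ r_{i-1}-r_i)_{i\le k}\quad\text{in law}.$$

Costs scale as the $p$th power of length. Lemma 3(a) therefore shows that the first $k$ terms in Corollary 3 contribute, in the limit, the first $k$ terms of the stated series.

What remains after $k$ steps is a circular instance with excess $e$, with $n'$ destinations and length $X'$, say. Deleting $e$ sources chosen at random cannot lower its cost. By Lemma 3(a), its conditional mean cost, multiplied by $n^{p/2-1}$, is at most

$$A_p\,(X')^p\,(n'/n)^{1-p/2}$$

for a constant $A_p$; if $n'=0$ the cost is zero. This bound converges in law to $A_pr_k^{1+p/2}$, which tends to zero almost surely as $k\to\infty$. By the conditional Markov inequality, the remainder is negligible when first $n$ and then $k$ tend to infinity.

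The limiting series has finite mean, since $\sum_i(r_{i-1}-r_i)=1$. Its tail is therefore negligible as well. □
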